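\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\RK}{\mathcal{R}_K}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\allowdisplaybreaks

\begin{document}

\title{\bf The reverse H\"older inequality\\ for unconditional and symmetric norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be independent and uniformly distributed in the unit balls of a norm on $\R^n$ and of its dual. For every $1$-unconditional norm, we show that H\"older's inequality for $X$ and $Y$ can be reversed with the constant $4/9-t$, outside an event of probability at most $2e^{-nt^2/7}$. For $1$-symmetric norms we find the optimal constant in such an estimate, which is $1/2$. We also prove that the supremum of $n\,\E\langle X,Y\rangle^2$ over all $1$-symmetric norms tends to $32/27$. Hence Kuperberg's conjecture on this quantity fails for $1$-symmetric bodies in all large dimensions, which settles a question raised by Klartag.
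\end{abstract}

\section{Introduction \& Main results}

A classical inequality may be far from an equality in the worst case and still be accurate up to a constant for most points in high dimensions. The first example is the arithmetic-geometric mean inequality. Gluskin and Milman \cite{GM} reversed it for most points of the Euclidean sphere, Aldaz \cite{Al} identified the typical ratio of the two means, and Kabluchko, Prochno, and Vysotsky \cite{KPV} proved limit theorems for this ratio on $\ell_p^n$ balls.

Fr\"uhwirth and Prochno \cite{FP} took up the same question for H\"older's inequality. Let $1<p,q<\infty$ be conjugate exponents, and let $X$ and $Y$ be independent uniform points in the unit balls of $\ell_p^n$ and $\ell_q^n$. They showed that $\sum_i|X_iY_i|/(\|X\|_p\|Y\|_q)$ has Gaussian fluctuations of order $n^{-1/2}$ around
\[
m_{p,q}=p^{1/p}\,\frac{\Gamma(2/p)}{\Gamma(1/p)}\;q^{1/q}\,\frac{\Gamma(2/q)}{\Gamma(1/q)},
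\]
and they proved large and moderate deviation principles. Here $m_{2,2}=2/\pi$, while $m_{p,q}\to1/2$ as $p\to1$.

H\"older's inequality itself holds in much greater generality. A norm on $\R^n$ with unit ball $K$ is called \emph{$1$-unconditional} if it is invariant under sign changes of the coordinates, and \emph{$1$-symmetric} if it is also invariant under their permutations. The $1$-unconditional norms are those of the finite-dimensional Banach lattices, and each of them satisfies
\begin{equation}\label{eq:holder}
\sum_{i=1}^n|x_iy_i|\le\|x\|_K\|y\|_{K^\circ},\qquad x,y\in\R^n,
\end{equation}
where the polar body $K^\circ$ is the unit ball of the dual norm. In this article we ask with which constant \eqref{eq:holder} can be reversed for typical points, \emph{regardless of the norm}. Thus we study
\begin{equation}\label{eq:ratio}
\RK:=\frac{\sum_{i=1}^n|X_iY_i|}{\|X\|_K\|Y\|_{K^\circ}}
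\end{equation}
for independent uniform points $X\in K$ and $Y\in K^\circ$.

The proofs in \cite{FP} rest on a representation of $X$ and $Y$ by independent random variables \cite{SZ}. Substitutes have been developed for Orlicz balls \cite{KP} and Lorentz balls \cite{KPS,MP}. These works treat one family of norms at a time and do not relate a ball to its polar. For general $1$-unconditional bodies the classical relation of this kind is Saint-Raymond's inequality $\vol(K)\vol(K^\circ)\ge4^n/n!$ \cite{SR,Me}. Combined with the entropy bound $\vol(K)\le\prod_i(2e\,\E|X_i|)$ and the arithmetic-geometric mean inequality, it gives $\E\RK\ge1/e-o(1)$. It also gives sharp lower bounds for unnormalized moments over $K\times K^\circ$ (see \cite{LWZ}). Those do not give sharp bounds for expectations, because one has to divide by the volume product, which may exceed its minimum by an exponential factor.

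\subsection{Main results -- Universal bounds for the H\"older ratio}

All results are stated in the following setting.

\begin{assumption}\label{ass}
$K\subset\R^n$ is the unit ball of a $1$-unconditional norm, and $X,Y$ are independent random vectors, uniformly distributed in $K$ and $K^\circ$, respectively.
\end{assumption}

Since \eqref{eq:ratio} is invariant under scaling of $X$ and $Y$, its law does not change if we use the cone probability measures on the two unit spheres instead.

\subsubsection{Reverse H\"older inequalities}

\begin{thmalpha}[Unconditional norms]\label{thm:A}
Under Assumption \ref{ass}, we have $\E\sqrt{\RK}\ge\frac23+\frac1{3n}$, and for all $t>0$,
\[
\prb\Big[\RK\le\frac49-t\Big]\le2e^{-nt^2/7}.
\]
\end{thmalpha}

For symmetric norms we obtain the optimal constant.

\begin{thmalpha}[Symmetric norms]\label{thm:B}
There are absolute constants $c,C\in(0,\infty)$ such that, under Assumption \ref{ass} with $K$ $1$-symmetric, for all $t>0$,
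\[
\prb\Big[\RK\le\frac12-t\Big]\le Ce^{-cnt^2}.
\]
\end{thmalpha}

\begin{rem}
Neither the constant $1/2$ nor the scale $t\approx n^{-1/2}$ can be improved. If $K$ is the unit ball of $\ell_1^n$, then $\RK$ has the law of $\sum_iE_iU_i/(\sum_iE_i\cdot\max_iU_i)$, where the $E_i$ are standard exponential, the $U_i$ are uniform on $[0,1]$, and all are independent. Hence $\E\RK=\frac{n+1}{2n}$, and $\sqrt n(\RK-\frac12)$ converges in distribution to $\mathcal N(0,\frac16)$. So, for large $n$, the pair $(\ell_1^n,\ell_\infty^n)$ is a worst case among all $1$-symmetric norms, including all Orlicz, Lorentz, and Marcinkiewicz norms.
\end{rem}

\begin{rem}
We do not determine the optimal constant for $1$-unconditional norms. By the above it lies in $[4/9,1/2]$. We conjecture that it equals $1/2$, and that $\E\RK\ge\frac{n+1}{2n}$ always holds under Assumption \ref{ass}.
\end{rem}

\subsubsection{Kuperberg's conjecture for symmetric norms}

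If the absolute values are removed from $\sum_i|X_iY_i|$, the natural measure of size is
\[
\phi(K):=\E\langle X,Y\rangle^2 .
\]
Kuperberg \cite[Conjecture 5.1]{Ku} conjectured that among centrally symmetric convex bodies $\phi$ is maximal for the Euclidean ball, i.e., that $\phi(K)\le n/(n+2)^2$. Alonso-Guti\'errez \cite{AG} verified this for $\ell_p^n$ balls, and Ball's unnormalized version was proved by B\"or\"oczky, Patsalos, and Saroglou \cite{BPS}. Klartag \cite[Proposition 1.5]{Kl} found a $1$-unconditional counterexample, in which a single coordinate already contributes a constant to $\phi(K)$. He suggested that the conjecture might still hold for $1$-symmetric bodies. We show that it does not, and we determine by how much it fails.

\begin{thmalpha}[Sharp bound for the second moment]\label{thm:C}
With the supremum taken over all $1$-symmetric convex bodies $K\subset\R^n$,
\[
\lim_{n\to\infty}\ \sup_K\ n\,\phi(K)=\frac{32}{27}.
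\]
Moreover, $n\phi(K_n)\to32/27$, where $K_n$ is the convex hull of $[-1,1]^n$ and all signed permutations of $\frac4{3n+1}(n,n-1,\dots,1)$. In particular, $\phi(K_n)>n/(n+2)^2$ for all sufficiently large $n$.
\end{thmalpha}

\section{Notation and Preliminaries}

\subsection{Notation}

We write $\R^n_+=[0,\infty)^n$ and $K_+=K\cap\R^n_+$. Products $xy$ and inequalities $x\le y$ of vectors are understood coordinatewise. The vector $x^*$ is the non-increasing rearrangement of $(|x_i|)_{i=1}^n$, and $\one_k=e_1+\dots+e_k$. The letters $c$ and $C$, as well as the constants in $O(\cdot)$, are absolute and may change from line to line.

\subsection{Basics from convex geometry and probability}

If $X$ is uniform on $K$, or on $K_+$, then $\|X\|_K$ has density $nr^{n-1}$ on $[0,1]$ and is independent of $\bar X:=X/\|X\|_K$. By Borell's lemma, $\E|X_1|^3\le C(\E|X_1|)^3$ for $X$ uniform on $K$ (see \cite[Chapter 2]{BGVV}). We also use Chebyshev's integral inequality: on an interval or a finite ordered set carrying a probability measure, two functions that are monotone in the same direction have non-negative covariance.

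The next result is Lozanovskii's factorization \cite{Lo} in finite dimensions.

\begin{proposition}\label{prop:loz}
Let $K$ be $1$-unconditional. There are continuous maps $u:(0,\infty)^n\to K_+$ and $v:(0,\infty)^n\to(K^\circ)_+$ such that $u(z)v(z)=z/\|z\|_1$.
\end{proposition}

Indeed, $u(z)$ is the unique maximizer of $\sum_iz_i\log u_i$ over $K_+$, and $v(z)\in K^\circ$ is the first order condition.

Let $K$ be $1$-unconditional and let $\nu$ be the gradient of $\|\cdot\|_K$. At almost every $x\in\partial K\cap\R^n_+$ we have $\nu(x)\in(K^\circ)_+$ and $\langle x,\nu(x)\rangle=1$. For $X$ uniform on $K_+$, let $X^{(i)}$ be the point of $K_+$ obtained by increasing the $i$th coordinate of $X$ as far as possible.

\begin{lem}\label{lem:cone}
For every Borel function $f\ge0$, we have $n\,\E[\bar X_i\nu_i(\bar X)f(\bar X)]=\E f(X^{(i)})$.
\end{lem}

\begin{proof}
Let $N$ be the outer unit normal. Both sides equal the surface integral of $x_iN_if/\vol(K_+)$ over $\partial K\cap\R_+^n$. On the left, $\bar X$ has surface density $\langle x,N\rangle/(n\vol(K_+))$, and $\nu=N/\langle x,N\rangle$. On the right, the projection along $e_i$ has Jacobian $N_i$, and the chord of $K_+$ in direction $e_i$ ending at $x$ has length $x_i$.
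\end{proof}

\begin{lem}\label{lem:perm}
Let $x,y\in\R^n_+$ with $\|x\|_2\|y\|_2\le Ln$, and let $\pi$ be a uniform random permutation. Then, for $t>0$,
\[
\prb\Big[\sum_{i=1}^nx_iy_{\pi(i)}\le\frac{\|x\|_1\|y\|_1}{n}-nt\Big]\le e^{-nt^2/(4L^2)}.
\]
\end{lem}

\begin{proof}
The permanent inequality of Carlen, Lieb, and Loss \cite{CLL} states that $\E\prod_ia_{i\pi(i)}\le\prod_i(\frac1n\sum_ja_{ij}^2)^{1/2}$ for $a_{ij}\ge0$. Take $a_{ij}=e^{-\lambda x_iy_j}$ with $\lambda>0$, and use $e^{-2r}\le1-2r+2r^2$ for $r\ge0$. This gives
\[
\E\, e^{-\lambda\sum_ix_iy_{\pi(i)}}\le\exp\big(-\lambda\|x\|_1\|y\|_1/n+\lambda^2L^2n\big).
\]
Now apply Markov's inequality with $\lambda=t/(2L^2)$.
\end{proof}

\subsection{Spacings}

For $1$-symmetric $K$ we work with the spacings $s_k(x)=x_k^*-x_{k+1}^*$, where $x^*_{n+1}=0$, as was done for Lorentz balls in \cite{KPS}. Put
\[
\Sigma(s):=\sum_{k=1}^ns_k\one_k\qquad\text{and}\qquad D_K:=\{s\in\R^n_+:\Sigma(s)\in K\}.
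\]
Then $x^*=\Sigma(s(x))$ and $\|x\|_1=\sum_kks_k(x)$. The set $D_K$ is convex, and $s(X)$ is uniform on $D_K$ if $X$ is uniform on $K$.

We call $\sigma\in(0,\infty)^n$ \emph{regular} if $\sigma_k$ is non-increasing and $k\sigma_k$ is non-decreasing in $k$. For regular $\sigma$ we have $\sum_kk\sigma_k\ge\sigma_nn^2/2$, and therefore
\begin{equation}\label{eq:reg}
\sum_{k=1}^nk\sigma_k=n\quad\Longrightarrow\quad k\sigma_k\le n\sigma_n\le2\quad\text{for all }k.
\end{equation}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm:A}}

As in Meyer's proof \cite{Me} of Saint-Raymond's inequality, we test the normals of $K$ against a point of $K$, and likewise for $K^\circ$. Here the two test points are random: they are the Lozanovskii factors of the coordinatewise product of the two random vectors.

\begin{proof}[Proof of Theorem \ref{thm:A}]
For $n=1$ we have $\RK=1$, so let $n\ge2$. We may take $X$ and $Y$ uniform on $K_+$ and $(K^\circ)_+$. Define $\bar Y$ and $Y^{(i)}$ in the same way as $\bar X$ and $X^{(i)}$, and put $\ell_i=X^{(i)}_i$, $\ell_i'=Y^{(i)}_i$, and $\tau_i=\ell_i\ell_i'$. Write $X_i=\ell_iV_i$ and $Y_i=\ell_i'U_i$. For fixed $i$, the variables $U_i,V_i$ are independent, uniform on $[0,1]$, and independent of $(X_j,Y_j)_{j\ne i}$, which determines $\ell_i$ and $\ell_i'$. Set
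\[
T:=\langle\bar X,Y\rangle=\RK\|Y\|_{K^\circ},\qquad Z^{(i)}:=X^{(i)}Y,\qquad T_i:=\|Z^{(i)}\|_1=\sum_{j\ne i}X_jY_j+\tau_iU_i .
\]

Let $g\ge0$ be a Borel function and let $u,v$ be as in Proposition \ref{prop:loz}. Since $\langle u(\bar XY),\nu(\bar X)\rangle\le1$, Lemma \ref{lem:cone}, applied conditionally on $Y$, gives
\[
n\,\E g(T)\ge\sum_{i=1}^nn\,\E\big[\nu_i(\bar X)u_i(\bar XY)g(T)\big]=\sum_{i=1}^n\E\Big[\frac{u_i(Z^{(i)})}{\ell_i}\,g(T_i)\Big].
\]
Now exchange the roles of $K$ and $K^\circ$. The variable $\langle X,\bar Y\rangle$ has the same law as $T$. The vector $XY^{(i)}$ arises from $Z^{(i)}$ by replacing $U_i$ with $V_i$, so $(XY^{(i)},\ell_i')$ has the same law as $(Z^{(i)},\ell_i')$. Hence the same estimate holds with $v_i/\ell_i'$ in place of $u_i/\ell_i$. We average the two estimates and use $u_i(Z^{(i)})v_i(Z^{(i)})=\tau_iU_i/T_i$. By the arithmetic-geometric mean inequality,
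\begin{equation}\label{eq:key}
n\,\E g(T)\ge\sum_{i=1}^n\E\Big[\sqrt{U_i/T_i}\;g(T_i)\Big].
\end{equation}
The choice $g(r)=\sqrt r$ yields $\E\sqrt T\ge2/3$. As $\E\|Y\|_{K^\circ}^{1/2}=\frac{2n}{2n+1}$, the first claim follows.

For the tail bound, let $0<p\le n/5$, $M_p:=\E T^{-p}$, and $W:=\langle X,Y\rangle=\|X\|_KT$. We have $T^{-p}\le W^{-p}\le\prod_i(X_iY_i)^{-p/n}$, so $M_p<\infty$. Lemma \ref{lem:cone} and $\langle\bar X,\nu(\bar X)\rangle=1$ give $\sum_i\E T_i^{-p}=nM_p$. An integration by parts in $U_i$ shows that
\[
\E\Big[\Big(\sqrt{U_i}-\frac23\Big)T_i^{-p}\Big]=-\frac{2p}3\,\E\big[(1-\sqrt{U_i})\,\tau_iU_iT_i^{-p-1}\big]\ge-\frac{2p}3\,\E\big[\tau_iU_iT_i^{-p-1}\big].
\]
Moreover, $X_iY_i=\tau_iU_iV_i$, $W\le T_i$, and $T_i$ does not depend on $V_i$. Thus
\[
\sum_{i=1}^n\E\big[\tau_iU_iT_i^{-p-1}\big]\le2\sum_{i=1}^n\E\big[X_iY_iW^{-p-1}\big]=2\,\E W^{-p}=\frac{2n}{n-p}M_p .
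\]
Therefore \eqref{eq:key} with $g(r)=r^{1/2-p}$ gives $M_{p-1/2}\ge\frac23\cdot\frac{n-3p}{n-p}M_p$, and so $M_p\le\frac32e^{5p/n}M_{p-1/2}$. We iterate down to $M_0=1$. For $2p\in\{0,1,2,\dots\}$ with $p\le n/5$, this yields
\[
\E\RK^{-p}=\frac{n-p}nM_p\le\Big(\frac94\Big)^p\exp\Big(\frac{5p(2p+1)}{2n}-\frac pn\Big)\le\Big(\frac94\Big)^pe^{8p^2/n}.
\]
Finally, let $0<t<4/9$ and $r=9t/4$. Choose such a $p$ with $|p-nr/16|\le1/4$, which is possible because $n/16+1/4\le n/5$. By Markov's inequality,
\[
\prb\Big[\RK\le\frac49(1-r)\Big]\le e^{-pr+8p^2/n}\le e^{1/(2n)-nr^2/32}\le2e^{-nt^2/7}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}

From now on $K$ is $1$-symmetric, and we may assume $n\ge9$. Define
\begin{equation}\label{eq:mu}
\mu_K:=\min\Big\{\sum_{k=1}^n\frac{k}{w_1+\dots+w_k}\ :\ w\in(K^\circ)_+\Big\}.
\end{equation}
The minimum is attained at a non-increasing $w$, and $\mu_{\kappa K}=\kappa\mu_K$ for $\kappa>0$. We first prove $\mu_K\mu_{K^\circ}\ge n^3/2$, which is the source of the constant $1/2$. Then we show that $\|X\|_1$ is unlikely to be much smaller than $\mu_K/n$.

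Pairs of concave profiles, coupled through the integral of the product of their derivatives as in the next lemma, also appear in the transport approach to inverse Santal\'o inequalities \cite{FGZ}.

\begin{lem}\label{lem:oned}
Let $g,h:(0,n]\to[0,\infty)$ be bounded, non-increasing, and not identically zero, with $\int_0^ngh\le1$. Put $I(s)=\int_0^sg$ and $J(s)=\int_0^sh$. Then
\[
\int_0^n\frac{s\,ds}{I(s)}\ \int_0^n\frac{s\,ds}{J(s)}\ge\frac{n^3}2 .
\]
In particular, $\mu_K\mu_{K^\circ}\ge n^3/2$.
\end{lem}

\begin{proof}
Let $F(t)=\int_0^t\frac{s\,ds}{I(s)}\int_0^t\frac{s\,ds}{J(s)}$. It suffices to show that $F'(t)\ge\frac32t^2$. Fix $t$ and put $a=I(t)J(t)/t$. By Chebyshev's inequality, $0<a\le1$. For $\theta\in(0,1)$, let $\rho=(1-\theta)/\theta$ and define $\xi,\eta$ by
\[
I(\theta t)=\theta(1+\xi)I(t),\qquad J(\theta t)=\theta(1+\eta)J(t).
\]
Since $I$ and $J$ are concave and non-decreasing, $\xi,\eta\in[0,\rho]$. Differentiation gives
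\begin{equation}\label{eq:F}
F'(t)=\frac{t^2}a\int_0^1\psi\,d\theta,\qquad\psi:=\frac1{1+\xi}+\frac1{1+\eta}=1+\frac{1-\xi\eta}{1+\xi\eta+\xi+\eta}.
\end{equation}
Chebyshev's inequality, applied separately on $(0,\theta t)$ and $(\theta t,t)$, yields
\[
1\ge\int_0^tgh\ge a\Big[\theta(1+\xi)(1+\eta)+(1-\theta)\Big(1-\frac\xi\rho\Big)\Big(1-\frac\eta\rho\Big)\Big]=a\Big(1+\frac{\xi\eta}\rho\Big).
\]
Thus $\xi\eta\le P:=\frac{(1-\theta)(1-a)}{\theta a}$.

If $\theta\ge1-a$, then $\xi\eta\le P\le1$. From $(\rho-\xi)(\rho-\eta)\ge0$ we get $\xi+\eta\le\rho+\xi\eta/\rho$. Inserting this into \eqref{eq:F} gives
\[
\psi\ge\frac1{1+\rho}+\frac1{1+\xi\eta/\rho}\ge\theta+a .
\]
If $\theta<1-a$, then $P>1$. For $\xi\eta\le1$ we have $\psi\ge1$. For $\xi\eta>1$, the bound $\xi+\eta\ge2\sqrt{\xi\eta}$ gives $\psi\ge2/(1+\sqrt{\xi\eta})\ge(\xi\eta)^{-1/2}$. In both cases $\psi\ge P^{-1/2}\ge a\sqrt{\theta/(1-a)}$. Altogether,
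\[
\int_0^1\psi\,d\theta\ge a+\frac{a^2}2+\frac23a(1-a)=a\Big(\frac32+\frac{1-a}6\Big)\ge\frac32a,
\]
as required.

For the last claim, let $w\in K^\circ$ and $w'\in K$ be non-increasing minimizers for $\mu_K$ and $\mu_{K^\circ}$. Take $g(s)=w_{\lceil s\rceil}$ and $h(s)=w'_{\lceil s\rceil}$, so that $\int_0^n gh=\langle w,w'\rangle\le1$. As $s/I(s)$ is non-decreasing, $\mu_K=\sum_kk/I(k)\ge\int_0^ns\,ds/I(s)$, and similarly for $\mu_{K^\circ}$.
\end{proof}

Next we group the spacings into blocks. Let $m=\lfloor\sqrt n\rfloor-2$ and, for $1\le j\le m+1$,
\[
B_j:=\{j^2+1,\dots,(j+1)^2\},\qquad S_j(x):=\sum_{k\in B_j}s_k(x).
\]
Sums and products over $j$ always run from $1$ to $m$. Note that $|B_j|=2j+1$ and
\begin{equation}\label{eq:count}
n-5\sqrt n\le\sum_j2j\le n .
\end{equation}
The following lemma replaces the representation by independent random variables. Its proof is a Jacobian argument of Brunn--Minkowski type.

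\begin{lem}\label{lem:transport}
Let $a\in D_K$, $\lambda>0$, and $0\le\alpha_j\le\sum_{k\in B_{j+1}}a_k$ for $1\le j\le m$. Then
\[
\E\prod_j\Big(1+\frac{\lambda\alpha_j}{S_j(X)}\Big)^{2j}\le(1+\lambda)^n .
\]
\end{lem}

\begin{proof}
For $s\in(0,\infty)^n$, write $S_j=\sum_{k\in B_j}s_k$. Define $\zeta_k(s)=\alpha_js_k/S_j$ if $k\in B_j$ with $j\le m$, and $\zeta_k(s)=0$ otherwise. Then
\[
0\le\Sigma(\zeta(s))\le\sum_j\alpha_j\one_{(j+1)^2}\le\Sigma(a),
\]
so $\zeta(s)\in D_K$. By convexity, $\Theta(s):=(s+\lambda\zeta(s))/(1+\lambda)$ maps $D_K\cap(0,\infty)^n$ into $D_K$. On the block $B_j$, the map $s\mapsto s+\lambda\zeta(s)$ keeps the proportions $s_k/S_j$ and adds $\lambda\alpha_j$ to $S_j$. Hence $\Theta$ is injective, with Jacobian determinant
\[
(1+\lambda)^{-n}\prod_j(1+\lambda\alpha_j/S_j)^{|B_j|-1}.
\]
The integral of this determinant over $D_K$ is at most $\vol(D_K)$.
\end{proof}

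\begin{proposition}\label{prop:minor}
Suppose that $\mu_K=n^2$. There is a random vector $\widetilde X$, which is a function of $X^*$, such that $0\le\widetilde X\le X^*$, $\|\widetilde X\|_2^2\le32n$, and for all $t>0$,
\[
\prb\big[\|\widetilde X\|_1<(1-t)n-52\sqrt n\big]\le e^{-nt^2/32}.
\]
\end{proposition}

\begin{proof}
Let $w$ be a non-increasing minimizer in \eqref{eq:mu}, and put $I_k=w_1+\dots+w_k$ and $\sigma_k=1/(nI_k)$. Then $\sigma$ is regular. The numbers $\beta_k:=k\sigma_k$ sum to $n$, so $\beta_k\le2$ by \eqref{eq:reg}. Differentiating \eqref{eq:mu} at $w$ in the direction $y-w$ gives
\[
\sum_k\frac k{I_k^2}(y_1+\dots+y_k)\le\mu_K=n^2\qquad\text{for all }y\in(K^\circ)_+ .
\]
This says that $a:=(k\sigma_k^2)_{k=1}^n$ satisfies $\langle\Sigma(a),y\rangle\le1$ on $(K^\circ)_+$. Hence $a\in D_K$. Set
\[
h_j=2j\,\sigma_{(j+2)^2},\qquad\gamma_j=j^2\sigma_{(j+2)^2}\le2,\qquad\rho_j=\frac{S_j(X)}{h_j},\qquad\theta_j=\gamma_j\min\{1/\rho_j,2\}\le4 .
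\]
We have $\gamma_jh_j\le\sum_{k\in B_{j+1}}a_k$, so Lemma \ref{lem:transport} applies with $\alpha_j=\gamma_jh_j$. Using $\log(1+\lambda\theta_j)\ge\lambda\theta_j-8\lambda^2$ and \eqref{eq:count}, we get $\E\exp(\lambda\sum_j2j\theta_j)\le e^{\lambda n+8\lambda^2n}$. With $\lambda=t/16$, it follows that
\begin{equation}\label{eq:theta}
\prb\Big[\sum_j2j\theta_j>(1+t)n\Big]\le e^{-nt^2/32}.
\end{equation}

Define $\widetilde X:=\sum_jh_j\min\{\rho_j,2\}\one_{j^2}$. Then $\widetilde X\le\sum_jS_j(X)\one_{j^2}\le X^*$. Since $h_j\le\sum_{k\in B_{j+1}}\sigma_k$, we also have $\widetilde X\le2\Sigma(\sigma)$, and so
\[
\|\widetilde X\|_2^2\le4\sum_{k,l}\min\{k,l\}\sigma_k\sigma_l\le16\sum_{k,l}\frac1{\max\{k,l\}}\le32n .
\]
The inequality $\min\{\rho,2\}+\min\{1/\rho,2\}\ge2$ gives
\begin{equation}\label{eq:l1}
\|\widetilde X\|_1=\sum_j2j\gamma_j\min\{\rho_j,2\}\ge2\sum_j2j\gamma_j-\sum_j2j\theta_j .
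\end{equation}
Finally, $j^3/(j+2)^2\ge j-4$ implies
\[
2j\gamma_j\ge(2j-8)\beta_{(j+2)^2}\ge\sum_{k\in B_{j+1}}\beta_k-22 .
\]
The blocks $B_2,\dots,B_{m+1}$ miss at most $4+2\sqrt n$ indices, so $\sum_j2j\gamma_j\ge n-26\sqrt n$. Together with \eqref{eq:theta} and \eqref{eq:l1}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Rescale $K$ so that $\mu_K=n^2$. By Lemma \ref{lem:oned}, $\kappa:=\mu_{K^\circ}/n^2\ge1/(2n)$. Proposition \ref{prop:minor}, applied to $K$ and to $K^\circ/\kappa$, provides vectors $\widetilde X\le X^*$ and $\widetilde Y\le Y^*/\kappa\le2nY^*$. Let $\pi$ be a uniform random permutation, independent of $(X,Y)$. By symmetry,
\[
\RK\ge\sum_i|X_iY_i|\overset{d}{=}\sum_iX_i^*Y^*_{\pi(i)}\ge\frac1{2n}\sum_i\widetilde X_i\widetilde Y_{\pi(i)} .
\]
Let $r>0$ and $\delta=r+52/\sqrt n$. We combine Proposition \ref{prop:minor} with Lemma \ref{lem:perm}, the latter applied conditionally on $(X,Y)$ with $L=32$. Outside an event of probability at most $2e^{-nr^2/32}+e^{-nr^2/4096}$, the right-hand side is larger than
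\[
\frac12\big(\max\{1-\delta,0\}^2-r\big)\ge\frac12-\frac32r-\frac{52}{\sqrt n}.
\]
For $t\ge104/\sqrt n$, take $r=t/3$. For smaller $t$, the assertion holds once $C$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C}}

Let $\sigma$ be the unique maximizer of $\prod_ks_k$ over $D_K$, and call $q_K:=\Sigma(\sigma)$ the \emph{profile} of $K$. By concavity of the logarithm, $\sigma$ is characterized by
\begin{equation}\label{eq:opt}
\sigma\in D_K\qquad\text{and}\qquad\sum_{k=1}^n\frac{s_k}{\sigma_k}\le n\quad\text{for all }s\in D_K .
\end{equation}
The sequence $\sigma$ is regular. To see this, let $k<n$ and let $\varepsilon>0$ be small. The vector $q_K+\varepsilon(\one_k-\one_{k+1})$ lies in $K$, because it is non-negative and dominated by $q_K$. So does $q_K+\varepsilon(\frac k{k+1}\one_{k+1}-\one_k)$, which is a convex combination of $q_K$ and its images under the transpositions $(i,k+1)$, $i\le k$. Now \eqref{eq:opt} gives $\sigma_{k+1}\le\sigma_k$ and $k\sigma_k\le(k+1)\sigma_{k+1}$.

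Maximizing $\prod_ks_k$ is a discrete form of the entropy maximization in quantile coordinates used for Lorentz balls in \cite{MP}. We only need a rough version of that principle, but it has to be uniform in $K$.

\begin{lem}\label{lem:profile}
For $p\in\{1,2\}$, we have $(\E\|X\|_p^p)^{1/p}=\big(1+O(n^{-1/16})\big)\|q_K\|_p$.
\end{lem}

\begin{proof}
Write $q=q_K$ and rescale $K$ so that $\|q\|_1=n$. Then $k\sigma_k\le2$ by \eqref{eq:reg}. For $x\in K$, put
\[
h_j=2j\sigma_{j^2},\qquad\rho_j(x)=\frac{S_j(x)}{h_j},\qquad\Delta(x)=\sum_j2j\,|\rho_j(x)-1| .
\]
Since $\sigma$ is non-increasing, \eqref{eq:opt} implies
\begin{equation}\label{eq:budget}
\sum_j2j\rho_j(x)+\sum_{k\notin B_1\cup\dots\cup B_m}\frac{s_k(x)}{\sigma_k}\le n .
\end{equation}
Let $\varepsilon_j=j^2/(j+2)^2$. Then $\varepsilon_j^{2j}\ge e^{-8}$, and regularity gives $\varepsilon_jh_j\le2j\sigma_{(j+2)^2}$. So Lemma \ref{lem:transport} applies with $a=\sigma$, $\alpha_j=\varepsilon_jh_j$, and $\lambda=1$. Write $\rho_j=\rho_j(X)$. By Jensen's inequality, the bound $1+\varepsilon_j/\rho_j\ge\varepsilon_j(1+1/\rho_j)$, and \eqref{eq:count},
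\[
\E\sum_j2j\log\frac{1+\rho_j}{2\rho_j}\le C\sqrt n .
\]
By \eqref{eq:count} and \eqref{eq:budget}, we also have $\sum_j2j(\rho_j-1)\le5\sqrt n$. From $\log r\ge1-1/r$ we obtain
\[
\log\frac{1+\rho}{2\rho}+\frac{\rho-1}2\ge\frac{(\rho-1)^2}{2(1+\rho)} .
\]
Hence $\E\sum_j2j(\rho_j-1)^2/(1+\rho_j)\le C\sqrt n$. As $\sum_j2j(1+\rho_j)\le2n$, the Cauchy--Schwarz inequality yields $\E\Delta(X)\le Cn^{3/4}$.

Now let $\widehat q=\sum_jh_j\one_{j^2}$. For $x\in K$,
\[
x^*-\widehat q=\sum_j(S_j(x)-h_j)\one_{j^2}+\sum_j\sum_{k\in B_j}s_k(x)(\one_k-\one_{j^2})+\sum_{k\notin B_1\cup\dots\cup B_m}s_k(x)\one_k .
\]
Since $h_j\le4/j$, the first term has $\ell_1$ norm at most $2\Delta(x)$, and the second at most $12\sum_j\rho_j(x)\le12\sqrt n+6\Delta(x)$. By $k\sigma_k\le2$, \eqref{eq:count}, and \eqref{eq:budget}, the third has norm at most $10\sqrt n+2\Delta(x)$. Thus
\[
\|x^*-\widehat q\|_1\le22\sqrt n+10\Delta(x).
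\]
By regularity, $j^2/(j+1)^2\le\rho_j(q)\le1+1/(2j)$, so $\Delta(q)\le4\sqrt n$. Applying the last estimate to $x=X$ and $x=q$, we conclude that $\E\|X^*-q\|_1\le Cn^{3/4}$. This settles $p=1$.

In particular $\E|X_1|\le C$, so Borell's lemma gives $\E\|X\|_3^3\le Cn$. Also $q_i\le2(1+\log(n/i))$, so $\|q\|_3^3\le Cn$. By the Cauchy--Schwarz inequality,
\[
\E\|X^*-q\|_2^2\le\big(\E\|X^*-q\|_1\big)^{1/2}\big(\E\|X^*-q\|_3^3\big)^{1/2}\le Cn^{7/8}.
\]
Since $\|q\|_2\ge\sqrt n$, the case $p=2$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Let $q=q_K$ and $r=q_{K^\circ}$, so that $\langle q,r\rangle\le1$. By symmetry and Lemma \ref{lem:profile},
\begin{equation}\label{eq:phi}
n\phi(K)=\E\|X\|_2^2\;\E\|Y\|_2^2=\big(1+O(n^{-1/16})\big)\|q\|_2^2\|r\|_2^2 .
\end{equation}
Consider the vectors $u,v\in\R^n$ given by $u_i=n+1-i$ and $v_i=\sum_{k=i}^n1/k$. They satisfy
\[
\|u\|_2^2=\frac{n(n+1)(2n+1)}6,\qquad\|v\|_2^2=2n-\sum_{k=1}^n\frac1k,\qquad\langle u,v\rangle=\frac{n(3n+1)}4,
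\]
and therefore
\[
Q_n:=\frac{\|u\|_2^2\|v\|_2^2}{\langle u,v\rangle^2}\longrightarrow\frac{32}{27}.
\]

The ratio $q_i/u_i$ is the mean of $\sigma_k$ over $k\ge i$, and $q_i/v_i$ is the mean of $k\sigma_k$ over $k\ge i$ with weights $1/k$. By regularity, $q_i/u_i$ is non-increasing and $q_i/v_i$ is non-decreasing in $i$. The same holds for $r$. Chebyshev's inequality with the weights $u_i^2$, $v_i^2$, $q_i^2$, and $r_i^2$ gives, respectively,
\begin{align*}
\langle q,u\rangle\langle r,u\rangle&\le\|u\|_2^2\,\langle q,r\rangle,&\langle q,v\rangle\langle r,v\rangle&\le\|v\|_2^2\,\langle q,r\rangle,\\
\|q\|_2^2\,\langle u,v\rangle&\le\langle q,u\rangle\langle q,v\rangle,&\|r\|_2^2\,\langle u,v\rangle&\le\langle r,u\rangle\langle r,v\rangle .
\end{align*}
Multiplying these, we obtain $\|q\|_2^2\|r\|_2^2\le Q_n\langle q,r\rangle^2\le Q_n$. With \eqref{eq:phi}, this proves $\limsup_n\sup_Kn\phi(K)\le32/27$.

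It remains to show that the profiles of $K_n$ and $K_n^\circ$ are $q=\frac4{3n+1}u$ and $r=v/n$. Their spacings are $\frac4{3n+1}$ and $\frac1{nk}$, and we verify \eqref{eq:opt}. We have $q\in K_n$, and every $x\in K_n$ satisfies $\sum_ks_k(x)=\|x\|_\infty\le\frac{4n}{3n+1}$. So $q_{K_n}=q$. The dual norm is
\[
\|y\|_{K_n^\circ}=\max\{\|y\|_1,\langle q,y^*\rangle\}.
\]
Since $\|r\|_1=\langle q,r\rangle=1$, we have $r\in K_n^\circ$. Every $y\in K_n^\circ$ satisfies $\sum_knk\,s_k(y)=n\|y\|_1\le n$, so $q_{K_n^\circ}=r$. For these profiles $\|q\|_2^2\|r\|_2^2=Q_n$, and \eqref{eq:phi} gives $n\phi(K_n)\to32/27$.
\end{proof}

\begin{rem}
For every $1$-symmetric $K$ we have $\E\RK=(1+\frac1n)^2\,\frac1n\,\E\|X\|_1\E\|Y\|_1$. By Lemma \ref{lem:profile}, the quantity $\frac1n\|q_K\|_1\|q_{K^\circ}\|_1$ therefore plays the role of $m_{p,q}$ for the mean of $\RK$. For $K_n$ it tends to $2/3>2/\pi$. So the Euclidean norm does not maximize the mean H\"older ratio among $1$-symmetric norms in high dimensions either.
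\end{rem}

\end{document}
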